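\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{Step #1.}\ }

\title{Count Data without Debiasing: Feature Geometry and the Bias of the Jointly Fitted Partially Linear Poisson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest estimator of a treatment effect in a partially linear Poisson model fits the effect together with the covariate function and reports its coefficient. Debiased machine learning (DML) has been recommended in its place. We ask how much bias there is to remove and which property of the learner creates it. We answer both questions for learners that are linear in $p$ features, such as splines or the output layer of a neural network. Suppose the leverages are $O(p/n)$ and the features approximate the two nuisance functions to order $o(n^{-1/4})$. For every such feature matrix, the joint estimator has the influence function of DML and a valid Wald interval when $p=o(n^{3/4})$. Under one further condition we find its bias, of order $(p/n)^2$, in closed form. For balanced designs and slowly varying nuisance functions, this bias points away from the null. Its coefficient is comparable to the $k$-means error of the whitened features with $k=p$, plus a leverage term, and is zero exactly for partition models. The classical absence of incidental parameter bias in Poisson regression therefore characterizes partitions. For a ReLU network with equally spaced knots, the Wald interval fails at $p\asymp n^{3/4}$ for every Lipschitz truth with a nonzero effect.
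\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Studies of infections, hospitalizations and other recurrent events often summarize a treatment by a ratio of mean counts, adjusted for baseline covariates. \citet{zhou} estimate this ratio in a partially linear Poisson model. They fit a network in which the covariates pass through hidden layers and the treatment enters through its own linear node. They then fit a propensity score, cross-fit both models and solve an orthogonal estimating equation.

The first fit already contains an estimate of the effect, namely the weight on the treatment node. \citet{zhou} call it the naive estimator and caution that it need not be root-$n$ consistent. In their simulations it is sometimes more accurate than DML and sometimes less. Theory also gives mixed signals. Fitting $p$ nuisance parameters by maximum likelihood usually creates a bias of order $p/n$, which invalidates inference at $p\asymp n^{1/2}$. Yet if the network is replaced by a step function on a fixed partition, the Poisson fit has no such bias even when the cells are very small. We ask how much of this protection remains for a general set of features.

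\subsection{Literature review}
General normal approximations for likelihood estimators require about $p=o(n^{1/2})$ \citep{portnoy,he}. Expansions with an explicit first-order bias reach $p=n^{2/3}$, up to logarithms. They are due to \citet{mammen} for robust linear regression with a fixed design and to \citet{lin} for Z-estimators with sub-exponential estimating functions. The first-order bias of a generalized linear model is given by \citet{cordeiro}. For Gaussian covariates, \citet{sur} and \citet{sawaya} treat $p$ proportional to $n$, and \citet{lerasle} give finite-sample results for Poisson regression. Least squares in the partially linear model allows $p$ proportional to $n$ \citep{cattaneo}, but that analysis uses the linearity of the estimator. Other work changes the estimator, through the jackknife \citep{lin,zhao} or higher-order estimating equations \citep{robins,bonhomme}.

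The closest results concern Poisson fixed effects. One set of group effects causes no incidental parameter bias \citep{hausman,wooldridge}. \citet{fvw} show that the first-order bias also vanishes in complete two-way panels, where $p\asymp n^{1/2}$. \citet{wz} find a bias in three-way panels and give an example with overlapping effects in which the estimator is inconsistent. These results treat particular layouts. We know of no result that gives the range of validity for arbitrary features or identifies the feature spaces that are free of bias.

\subsection{Our contribution}
We (1) prove that the joint estimator is equivalent to DML for $p=o(n^{3/4})$, with no assumption on the distribution or structure of the features beyond leverage and approximation bounds; (2) compute its bias of order $(p/n)^2$; (3) show that this bias measures the distance from the feature space to the nearest partition model; and (4) deduce that the exponent $3/4$ is sharp for a standard network architecture. The hidden layers may be random, pretrained or learned from the covariates alone. Networks whose hidden layers are trained on the same outcomes are not covered.

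\section{Model setup and estimating equations}
This section fixes the model and the score against which the joint estimator is compared.

\subsection{Partially linear Poisson model}
We condition on the covariates $\bX_1,\dots,\bX_n$. The pairs $(A_i,Y_i)$ are independent, with
\[
A_i\sim\mathrm{Bernoulli}(\pi_0(\bX_i)),\qquad
Y_i\mid A_i\sim\mathrm{Poisson}(\lambda_i),\qquad
\lambda_i=\exp\{\theta_0A_i+g_0(\bX_i)\}.
\]
All quantities may change with $n$. We identify a function with the vector of its $n$ sample values. Products and exponentials of vectors are entrywise. We write $\Pn x=n^{-1}\sum_ix_i$, $\|x\|_n^2=\Pn x^2$ and $\|x\|_\infty=\max_i|x_i|$.

\subsection{The orthogonal score}
Define
\[
\mu_0=\frac{\pi_0e^{\theta_0}}{1-\pi_0+\pi_0e^{\theta_0}},\qquad
\psi=(A-\mu_0)(Y-\lambda),\qquad
\omega=\EE\lambda,\qquad
I_n=\Pn[\omega\mu_0(1-\mu_0)].
\]
Then $\Pn\psi$ has mean zero and variance $I_n/n$. The DML estimator of \citet{zhou} has first-order error $I_n^{-1}\Pn\psi$. Its double robustness comes from the identity
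\begin{equation}\label{eq:key}
\EE[\lambda_i(A_i-\mu_{0i})]=0,
\end{equation}
which will also remove the first-order bias of the joint estimator.

\section{Estimation procedure}

\subsection{Joint fitting}
Let $\Phi$ be an $n\times p$ feature matrix of rank $p\ge1$, nonrandom given the covariates, and let $V$ be its column space. The joint estimator is
\begin{equation}\label{eq:mle}
(\hat\theta,\hat g)=\operatorname*{arg\,min}_{\theta\in\RR,\ g\in V}\ \Pn\bigl[e^{\theta A+g}-Y(\theta A+g)\bigr].
\end{equation}
It uses no propensity model and no sample splitting.

\subsection{Variance estimator and Wald confidence intervals}
Let $\hat\lambda=e^{\hat\theta A+\hat g}$ and $\hat I=\min_{f\in V}\Pn[\hat\lambda(A-f)^2]$. The Wald interval is $\hat\theta\pm z_{1-\alpha/2}(n\hat I)^{-1/2}$, as reported by standard Poisson regression software.

\section{Theory}
This section gives the range of validity, the bias and its geometric description. Two numbers describe the quality of the features. They are the largest ordinary leverage and the approximation error,
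\[
\kappa=\max_i\bigl[\Phi(\Phi^\top\Phi)^{-1}\Phi^\top\bigr]_{ii}\ \ge\ \frac pn,\qquad
a=\min_{f\in V}\|g_0-f\|_\infty+\min_{f\in V}\|\mu_0-f\|_\infty .
\]

\begin{assumption}[Regularity conditions]\label{ass:reg}
For a constant $C_0$, we have $|\theta_0|\le C_0$, $\|g_0\|_\infty\le C_0$ and $C_0^{-1}\le\pi_0\le1-C_0^{-1}$.
\end{assumption}

\begin{assumption}[Quality of the features]\label{ass:feat}
We have $a\to0$ and $\kappa=O(n^{-c_0})$ for some $c_0>0$.
\end{assumption}

\subsection{Validity for every feature matrix}

\begin{theorem}[Expansion of the joint estimator]\label{thm:valid}
Under Assumptions~\ref{ass:reg} and~\ref{ass:feat}, the estimator~\eqref{eq:mle} exists and is unique with probability tending to one, and
\[
\hat\theta-\theta_0=I_n^{-1}\Pn\psi+O_p\bigl((\kappa+a)^2\bigr)+o_p(n^{-1/2}).
\]
This remains true if the Poisson law is replaced by any conditional law with mean $\lambda_i$ and uniformly bounded moments of each order.
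\end{theorem}

\begin{corollary}[Wald inference]\label{cor:wald}
In the Poisson model, Assumptions~\ref{ass:reg} and~\ref{ass:feat} imply $\hat I=I_n+o_p(1)$. If also $\kappa+a=o(n^{-1/4})$, then $(n\hat I)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,1)$.
\end{corollary}

When $\kappa=O(p/n)$, the condition on the dimension is $p=o(n^{3/4})$. A fitted nuisance function has error of order $(p/n)^{1/2}+a$, and \citet{zhou} require this error to be $o(n^{-1/4})$. Corollary~\ref{cor:wald} replaces $(p/n)^{1/2}$ by $p/n$.

\begin{remark}
Suppose the covariates are sampled from a density on $[0,1]^d$ bounded above and below, and $g_0,\pi_0$ are $s$-H\"older. Tensor splines of sufficient degree give $a=O(p^{-s/d})$ and, if $p\log p=o(n)$, also $\kappa=O_p(p/n)$ \citep{belloni}. With $p\asymp n^{d/(s+d)}$, Corollary~\ref{cor:wald} applies for $s>d/3$. An $o(n^{-1/4})$ nuisance rate holds uniformly over the class only for $s>d/2$ \citep{stone}. We do not claim that $d/3$ is the best threshold among all estimators.
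\end{remark}

\subsection{The bias}
Let $\Omega=\diag(\omega)$ and $\|x\|_\omega^2=\sum_i\omega_ix_i^2$. The \emph{whitened features} $b_1,\dots,b_n\in\RR^p$ are the rows of $\Phi(\Phi^\top\Omega\Phi)^{-1/2}$, so that $\sum_i\omega_ib_ib_i^\top$ is the identity. Put
\[
H_{ij}=b_i^\top b_j,\qquad h_i=H_{ii},\qquad t_i=\sum_j\omega_jH_{ij}^3,\qquad \beta=e^{g_0}\mu_0(1-\mu_0).
\]
The matrix $\Pi=H\Omega$ is the orthogonal projection onto $V$ for $\|\cdot\|_\omega$.

\begin{theorem}[Second-order bias]\label{thm:bias}
In the Poisson model, let Assumptions~\ref{ass:reg} and~\ref{ass:feat} hold, with $a=o(\kappa+n^{-1/4})$ and $\|\Pi h\|_\infty\to0$. Then
\[
\hat\theta-\theta_0=I_n^{-1}(\Pn\psi+B_n)+o_p(\kappa^2+n^{-1/2}),
\]
where
\begin{equation}\label{eq:B}
B_n=\frac{e^{\theta_0}-1}{2}\;\Pn\bigl[\omega\beta\,(2h^2-h\,\Pi h-t)\bigr].
\end{equation}
\end{theorem}

Since $\|h\|_\infty=O(\kappa)$, the last condition holds if $h\in V$, or if the absolute row sums of $\Pi$ are $o(1/\kappa)$. For a partition model, $\Pi h=h$ and $t=h^2$, so $B_n=0$, in agreement with the classical result.

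\subsection{The bias as a clustering error}
Define
\[
\rho=\frac1p\min_{c_1,\dots,c_p\in\RR^p}\sum_i\omega_i\min_k\|b_i-c_k\|^2,
\qquad
\tau=\frac{\|h-\Pi h\|_\omega^2}{\|h\|_\omega^2}.
\]
Both lie in $[0,1]$. The first is the $k$-means error of the whitened features with $k=p$. It vanishes exactly when the $b_i$ take only $p$ values, that is, when $V$ consists of the step functions on a partition of the sample. In that case $\tau=0$ too. The variation of $\beta$ at the resolution of the features is measured by
\[
\chi=\max\bigl\{\|\beta f-\Pi(\beta f)\|_\omega:\ f\in V,\ \|f\|_\omega=1\bigr\},
\]
which is zero for every $V$ when $g_0$ and $\pi_0$ are constant.

\begin{theorem}[Geometry of the bias]\label{thm:geom}
Let Assumption~\ref{ass:reg} hold, and suppose $p/(Ln)\le h_i\le Lp/n$ for all $i$. There is a constant $C$, depending only on $C_0$ and $L$, such that
\[
B_n=(e^{\theta_0}-1)\Bigl(\frac pn\Bigr)^2(G+R),\qquad
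C^{-1}(\rho+\tau)\le G\le C(\rho+\tau),\qquad |R|\le C\chi .
\]
If $\chi=0$ and $\theta_0\neq0$, then $B_n=0$ when $V$ is a partition model, and otherwise $B_n$ is nonzero with the sign of $\theta_0$.
\end{theorem}

\begin{corollary}[The threshold]\label{cor:thr}
Let the conditions of Theorems~\ref{thm:bias} and~\ref{thm:geom} hold, with $\chi\to0$ and with $L$ and $\theta_0\ne0$ fixed.
\begin{enumerate}[label=(\alph*)]
\item If $p\asymp n^{3/4}$, the coverage of the Wald interval tends to $1-\alpha$ if and only if $\rho+\tau\to0$.
\item If $p/n^{3/4}\to\infty$ and $\liminf(\rho+\tau)>0$, the coverage tends to zero, and $|\hat\theta|>|\theta_0|$ with probability tending to one.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:valid} and Corollary~\ref{cor:wald} are proved in Appendix~\ref{app:valid}, Theorem~\ref{thm:bias} in Appendix~\ref{app:bias}, and the remaining results in Appendix~\ref{app:geom}.

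\section{Examples}

\subsection{A ReLU network}
The features of a continuous basis cannot collapse to $p$ points. The next result shows the consequence for a network with one hidden layer.

\begin{corollary}\label{cor:relu}
Let $X_i=i/n$, and let $V$ be spanned by $1$ and $(x-k/M)_+$ for $0\le k<M$, so that $p=M+1$. Let $\theta_0\neq0$ and Lipschitz functions $g_0,\pi_0$ be fixed and satisfy Assumption~\ref{ass:reg}. Suppose $p/n^{1/4}\to\infty$ and $p\le n^{1-c_0}$. Then $B_n/\theta_0\asymp(p/n)^2$, and the coverage of the Wald interval tends to $1-\alpha$ if and only if $p=o(n^{3/4})$.
\end{corollary}

\subsection{Exact constants}
Suppose $g_0$ and $\pi_0$ are constant and $V$ contains the constants. Let $P$ be the ordinary hat matrix of $\Phi$, with diagonal $\ell$. Equation~\eqref{eq:B} becomes
\[
\frac{B_n}{I_n}=\frac{e^{\theta_0+g_0}-e^{g_0}}{2}\Bigl(\frac{p}{n\omega}\Bigr)^2\mathcal D,
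\qquad
\mathcal D=\frac n{p^2}\Bigl(2\ell^\top\ell-\ell^\top P\ell-\sum_{i,j}P_{ij}^3\Bigr).
\]
Here $n\omega$ is the expected total number of events, and $\mathcal D$ can be computed before any outcome is seen. Three cases follow.

\begin{center}
\begin{tabular}{lc}
\toprule
Features & Limit of $\mathcal D$\\
\midrule
Indicators of a partition & $0$\\
A separate line on each block of $m\to\infty$ equally spaced points & $2/5$\\
Trigonometric polynomials of degree $M\to\infty$ in each of $d$ coordinates & $1-(3/4)^d$\\
\bottomrule
\end{tabular}
\end{center}

In the second row, $P_{ij}=(1+x_ix_j)/m$ within a block, where $x$ is the standardized position. Thus $\mathcal D=(\Pn x^4-1)/2$, and $\Pn x^4\to9/5$. In the third row the design is a regular periodic grid with more than $3M$ points per axis. Then $\ell$ is constant, $p=(2M+1)^d$, and $n\sum P_{ij}^3=(3M^2+3M+1)^d$ counts the triples of frequencies with sum zero.

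\section{Conclusion}
With features that approximate both nuisance functions, joint Poisson fitting needs no debiasing for $p=o(n^{3/4})$. At that threshold, under the conditions of Corollary~\ref{cor:thr}, it remains valid only if the features are close to a partition. Otherwise it exaggerates the effect.

Our results have three limitations. First, they concern the unpenalized optimum for given features. They do not describe the networks in the simulations of \citet{zhou}, which are trained end to end with dropout. Second, Theorem~\ref{thm:valid} allows overdispersion, but the bias formula and the standard error use the Poisson variance. Third, when $\rho+\tau\to0$ and $p/n^{3/4}\to\infty$, we have not determined the exact range of validity.

\appendix
\section*{Appendix}

\section{A deterministic comparison}
Write $x\equiv x'$ if $\Pn[(x-x')f]=0$ for all $f\in V$. The first lemma locates $\hat\theta$ from an approximate fit and an approximately residualized treatment. Its error is a product of residuals, as in adjoint error estimates in numerical analysis \citep{becker}. It requires no entrywise bound on $\hat g$, which is why arbitrary features can be allowed.

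\begin{lemma}\label{lem:det}
Let $w=e^{\theta_0A+f_0}$ and $\tilde A=A-f_1$ with $f_0,f_1\in V$. Put $S=\Pn[\tilde A(Y-w)]$ and $J=\Pn[w\tilde A^2]$. Suppose that $K^{-1}\le w_i\le K$, $\|\tilde A\|_\infty\le K$, $J\ge K^{-1}$, and
\[
Y-w\equiv r,\qquad w\tilde A\equiv r'.
\]
If $|S|+\|r\|_\infty+\|r'\|_\infty$ is below a positive constant depending only on $K$, then~\eqref{eq:mle} has a unique solution. With $\sigma=|S|+\|r\|_n$ and $C=C(K)$, it satisfies
\[
|J(\hat\theta-\theta_0)-S|\le C\sigma(\sigma+\|r'\|_n),\qquad \Pn|\hat\lambda-w|\le C\sigma .
\]
\end{lemma}

\begin{proof}
Write a candidate mean as $we^D$, where $D=\vartheta\tilde A+f$, $\vartheta=\theta-\theta_0$ and $f\in V$. Let $Q=\Pn[w(e^D-1-D)]$. Since $e^s-1-s\ge\min(s^2,|s|)/3$, splitting the indices at $|D_i|=1$ gives, for every vector $x$,
\begin{equation}\label{eq:young}
\Pn|xD|\le C\|x\|_nQ^{1/2}+C\|x\|_\infty Q .
\end{equation}
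The vector $x_0=w\tilde A-r'$ is orthogonal to $V$. Hence $\Pn[x_0D]=\vartheta J'$, where $J'=J-\Pn[\tilde Ar']\ge1/(2K)$. In particular $D$ determines $\vartheta$. Moreover
\[
\Pn[(Y-w)D]=\vartheta S+\Pn[rf]=\Pn[\tilde rD],\qquad
\tilde r=r+x_0\,(S-\Pn[r\tilde A])/J' .
\]
Here $\|\tilde r\|_n\le C\sigma$, and $\|\tilde r\|_\infty$ is as small as we wish. By~\eqref{eq:young}, the loss at $D$ minus the loss at $0$ is
\[
Q-\Pn[\tilde rD]\ge Q/2-C\sigma^2 .
\]
The loss is therefore coercive and strictly convex in $D$, and its minimizer has $Q\le C\sigma^2$. Then~\eqref{eq:young} gives $\Pn|D|\le C\sigma$, so $|\vartheta|\le C\sigma$ and $\Pn|\hat\lambda-w|\le Q+\Pn|wD|\le C\sigma$. The likelihood equation in the direction $\tilde A$ reads
\[
S=\Pn[w\tilde A(e^D-1)]=\vartheta J'+\Pn[r'D]+O(Q).
\]
Apply~\eqref{eq:young} to $r'$ and use $|J-J'|\le K\|r'\|_n$.
\end{proof}

\section{Moment bounds}
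Assumptions~\ref{ass:reg} and~\ref{ass:feat} hold in this and the next two sections. The weights $\omega_i$ are bounded above and below, so $h_i=\max_{f\in V}f_i^2/\|f\|_\omega^2\le C\kappa$. Also $H\Omega H=H$. With $\circ$ denoting the entrywise matrix product, it follows that
\begin{equation}\label{eq:H}
\|H\|_\op\le C,\qquad |H_{ij}|+\sum_lH_{il}^2\le C\kappa,\qquad \|H\circ H\|_\op\le C\kappa,\qquad x\equiv\Omega Hx\ \text{ for all }x .
\end{equation}
Define
\[
\varepsilon=Y-\lambda,\qquad \zeta=\lambda(A-\mu_0),\qquad \delta=\lambda-\omega .
\]
These vectors are centered, the second by~\eqref{eq:key}. Both $\zeta$ and $\delta$ are bounded functions of $A$, and $\EE[\varepsilon\mid A]=0$. Put
\[
u=H\varepsilon,\qquad v=H\zeta,\qquad \tilde q=\delta u+\tfrac12\omega u^2,\qquad \tilde u=-H\tilde q .
\]
Then $u,v,\tilde u\in V$, and $\varepsilon\equiv\omega u$, $\zeta\equiv\omega v$, $\tilde q\equiv-\omega\tilde u$.

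We write $\OO(s)$ for a random vector $x$ with $\|x\|_n=O_p(s)$ and $\|x\|_\infty=o_p(1)$. We write $\oo(s)$ if in addition $\|x\|_n=o_p(s)$.

\begin{lemma}\label{lem:size}
Let $x\in\{\zeta,\delta\}$.
\begin{enumerate}[label=(\alph*)]
\item Each $L_k$ norm of $u_i$ and $v_i$ is $O(\kappa^{1/2})$, uniformly in $i$, and $\|u\|_\infty+\|v\|_\infty=o_p(1)$.
\item We have $xm\equiv\OO(\kappa)$ for $m\in\{u,v\}$, and $xm\equiv\OO(\kappa^{3/2})$ for $m\in\{u^2,uv\}$.
\item In the Poisson model, if $\|\Pi h\|_\infty\to0$, then $\tilde u=\OO(\kappa)$ and $x\tilde u\equiv\OO(\kappa^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}
A \emph{form} is a sum $\sum c_{j_1\dots j_l}\xi^1_{j_1}\cdots\xi^l_{j_l}$ over distinct indices, with $0\le l\le3$ and nonrandom coefficients. Each $\xi^1,\dots,\xi^l$ is one of $\varepsilon,\zeta,\delta$ or a centered product of two of them. A variable has \emph{size} $s$ if it is a sum of a bounded number of forms whose coefficient arrays have Euclidean norm at most $s$. Its $L_k$ norm is then at most $C_ks$. To see this, split a form by the order of its indices and group by the largest index. Burkholder's and Minkowski's inequalities give
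\[
\Bigl\|\sum_j\xi_jF_j\Bigr\|_{L_k}^2\le C_k\sum_j\|\xi_j\|_{L_k}^2\|F_j\|_{L_k}^2\qquad(k\ge2)
\]
when $F_j$ depends only on the observations before $j$. Induction on $l$ proves the claim. Since $\kappa=O(n^{-c_0})$, the maximum of $n$ variables with all $L_k$ norms $O(\kappa^{1/2})$ is $o_p(1)$.

\step{2}
By~\eqref{eq:H}, $u_i$ and $v_i$ have size $C\kappa^{1/2}$, which proves (a). After centering their diagonal terms, $u_i^2$ and $u_iv_i$ have size $C\kappa$. So does
\[
(H(\delta u))_i=\sum_{j,l}H_{ij}H_{jl}\delta_j\varepsilon_l ,
\]
whose diagonal terms are already centered. Next, $(H\Omega u^2)_i=\varepsilon^\top H\diag(c)H\varepsilon$ with $c_j=\omega_jH_{ij}$. In the Poisson model its mean is $(\Pi h)_i$, and
\[
\|H\diag(c)H\|_F^2\le C\|\Omega^{1/2}H\diag(c)H\Omega^{1/2}\|_F^2=C\,c^\top(H\circ H)c\le C\kappa^2 .
\]
Thus $\tilde u_i+\frac12(\Pi h)_i$ has size $C\kappa$. Since $\|\Pi h\|_n\le C\kappa$, we get $\tilde u=\OO(\kappa)$ in case (c).

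\step{3}
Let $m$ be one of $u,v,u^2,uv,\tilde u$, and let $s_i$ be the size of $m_i$ found in Step 2. The $s_i$ are bounded. Also $\|s\|_n\le C\kappa^{1/2}$ in the first two cases and $\|s\|_n\le C\kappa$ in the others. Let $\EE_i$ integrate out observation $i$, and put $m_i^*=\EE_im_i$. This deletes the terms that contain the index $i$. By~\eqref{eq:H},
\[
xm\equiv x(m-m^*)+\Omega H(xm^*).
\]
The $k$th entry of $H(xm^*)$ is again a sum of forms, of size $(\sum_iH_{ki}^2s_i^2)^{1/2}$. The second vector is therefore $\OO(\kappa^{1/2}\|s\|_n)$, as required.

It remains to bound the $L_k$ norms of $m_i-m_i^*$. For $u$ and $v$ this difference is $h_i\varepsilon_i$ or $h_i\zeta_i$, of order $\kappa$. For $u^2$ and $uv$ it is of order $\kappa^{3/2}$ by (a). For $\tilde u$ it equals
\[
-h_i\delta_iu_i-\varepsilon_i\sum_{j\ne i}H_{ij}^2\delta_j-\frac12\sum_j\omega_jH_{ij}(u_j^2-\EE_iu_j^2).
\]
Each term is of order $\kappa^{3/2}$, because $\sum_jH_{ij}^4\le C\kappa^3$ and $\|u_j^2-\EE_iu_j^2\|_{L_k}\le C_k|H_{ij}|\kappa^{1/2}$.
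\end{proof}

A \emph{monomial} is an entrywise product of a fixed number of the vectors $u,v,\lambda,\omega,\zeta,\delta$ that contains at least one factor $u$ or $v$.

\begin{lemma}\label{lem:var}
If $x,x'$ are monomials and $N$ is a nonrandom matrix with $\|N\|_\op\le C$, then $\operatorname{Var}(x^\top Nx'/n)=o(1/n)$.
\end{lemma}

\begin{proof}
Let $\Delta x$ be the matrix whose $j$th column $\Delta_jx$ is the change in $x$ when observation $j$ is replaced by an independent copy. Let $\Xi$ be one plus the maximum over $j$ of $|\varepsilon_j|$, its copy, and $(|u_j|+|v_j|)\kappa^{-1/2}$. By Lemma~\ref{lem:size}(a), each moment of $\Xi$ is $O(n^\eta)$ for every $\eta>0$. We claim that every monomial satisfies
\[
\|\Delta x\|_\op\le C\Xi^C,\qquad \|x\|_\infty+\max_j\|\Delta_jx\|\le C\Xi^C\kappa^{1/2}.
\]
For $u$ and $v$ this holds because $\Delta x$ is $H$ times a diagonal matrix. Every permitted factor $y$ has $\|y\|_\infty+\|\Delta y\|_\op\le C\Xi$. The claim then follows by induction from
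\[
\Delta(xy)=\diag(x)\Delta y+\diag(y)\Delta x+\Delta x\circ\Delta y
\]
and Schur's inequality $\|N_1\circ N_2\|_\op\le\|N_1\|_\op\|N_2\|_\op$.

Replacing observation $j$ changes $x^\top Nx'$ by
\[
(\Delta_jx)^\top Nx'+x^\top N\Delta_jx'+(\Delta_jx)^\top N\Delta_jx'.
\]
The squares of these changes sum to at most $C\Xi^Cn\kappa$. By the Efron--Stein inequality the variance in the lemma is $O(n^\eta\kappa/n)$. Take $\eta<c_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid} and Corollary~\ref{cor:wald}}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
\step{1}
Choose nonrandom vectors $e_g,e_\mu$ with $g_0+e_g\in V$, $\mu_0-e_\mu\in V$ and $\|e_g\|_\infty+\|e_\mu\|_\infty=a$. We apply Lemma~\ref{lem:det} with
\[
w=\lambda\exp(e_g+u),\qquad \tilde A=A-\mu_0+e_\mu-v .
\]
We may work on the event $\|u\|_\infty+\|v\|_\infty\le1$. By Lemma~\ref{lem:size}(a) and the law of large numbers, $J=I_n+o_p(1)$, and $I_n$ is bounded away from zero. Put $q=\zeta u-\delta v-\omega uv$. Entrywise Taylor expansion gives
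\begin{align}
Y-w&=(\varepsilon-\omega u)-\delta u+O(a+u^2),\notag\\
w\tilde A&=(\zeta-\omega v)+q+\tfrac12\zeta u^2-\delta uv+O(a+|u|^3+|v|u^2).\label{eq:adj}
\end{align}
The terms in the first parentheses are orthogonal to $V$. By Lemma~\ref{lem:size}, we can take both $r$ and $r'$ to be $\OO(\kappa+a)$.

\step{2}
Let $S^0$ be the value of $S$ with $e_g$ and $e_\mu$ set to zero. Then
\[
S-S^0=\Pn[e_\mu(\varepsilon-\omega u-\delta u)]-\Pn[e_g(\zeta-\omega v+\zeta u-\delta v)]+O_p(a^2+a\kappa).
\]
The linear terms, and the off-diagonal parts of the terms in $\delta u,\zeta u,\delta v$, have size $Can^{-1/2}$. The diagonal parts are $O_p(a\kappa)$. Hence
\begin{equation}\label{eq:approx}
S=S^0+O_p(a^2+a\kappa)+o_p(n^{-1/2}).
\end{equation}

\step{3}
We have $S^0=\Pn\psi-\Pn[v\varepsilon]-\Pn[(\zeta-\lambda v)(e^u-1)]$ and $\Pn[v\varepsilon]=\Pn[\omega uv]=\Pn[\zeta u]$. Therefore $S^0=\Pn\psi+T+O_p(\kappa^{5/2})$, where
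\[
T=\Pn\Bigl[(\delta-\omega)uv-\zeta\Bigl(\frac{u^2}2+\frac{u^3}6+\frac{u^4}{24}\Bigr)+\lambda v\Bigl(\frac{u^2}2+\frac{u^3}6\Bigr)\Bigr].
\]
By Lemma~\ref{lem:var}, $T=\EE T+o_p(n^{-1/2})$.

The first term of $T$ has mean zero because $\EE[u\mid A]=0$. Since $\EE[u_i^3\mid A]=\sum_jH_{ij}^3\EE[\varepsilon_j^3\mid A_j]$, we have $\EE[\zeta_iu_i^3]=O(\kappa^3)$ and $\EE[\lambda_iv_iu_i^3]=O(\kappa^{5/2})$. Since $u_i-h_i\varepsilon_i$ is independent of the centered variable $\zeta_i$, we have $\EE[\zeta_iu_i^4]=O(\kappa^{5/2})$. The remaining means are
\[
\EE[\zeta_iu_i^2]=h_i^2\,\EE[\zeta_i\varepsilon_i^2],\qquad
\EE[\lambda_iv_iu_i^2]=\sum_{j,k}H_{ij}H_{ik}^2\,\EE[\lambda_i\zeta_j\varepsilon_k^2].
\]
In the double sum only $j\in\{i,k\}$ contributes, so both means are $O(\kappa^2)$. Thus
\[
S=\Pn\psi+O_p((\kappa+a)^2)+o_p(n^{-1/2}),
\]
and Lemma~\ref{lem:det} proves the theorem. Only the conditional mean and moment bounds of $Y$ were used.
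\end{proof}

In the Poisson model we can evaluate $\EE T$. Let
\[
\gamma_i=\EE[\zeta_i\delta_i]=\EE[\zeta_i\varepsilon_i^2]=(e^{\theta_0}-1)\omega_i\beta_i .
\]
Unless $i=j=k$, we have $\EE[\lambda_i\zeta_j\varepsilon_k^2]=\gamma_j(\omega_k\mathbf 1\{j=i\}+\omega_i\mathbf 1\{j=k\})$. Hence $\EE\,\Pn[\lambda vu^2]=\Pn[\gamma(h^2+t)]+O(\kappa^3)$, while $\EE\,\Pn[\zeta u^2]=\Pn[\gamma h^2]$. Consequently
\begin{equation}\label{eq:S0}
S^0=\Pn\psi+\tfrac12\Pn[\gamma t]+o_p(\kappa^2+n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Lemma~\ref{lem:det} gives $\Pn|\hat\lambda-\lambda|=o_p(1)$, so $\hat I\le\Pn[\hat\lambda\tilde A^2]=I_n+o_p(1)$.

For the lower bound fix $\eta\in(0,1/2)$. With probability tending to one, the set $F=\{i:\hat\lambda_i<(1-\eta)\lambda_i\}$ has at most $\eta n$ elements. Let $V_F$ be spanned by $V$ and the vectors supported on $F$. Then
\[
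\hat I\ge(1-\eta)\min_{f\in V_F}\Pn[\lambda(A-f)^2].
\]
Replacing $A$ by $A-\mu_0$ changes this minimum by $O(a)$. If $P_F$ is the Euclidean projection onto $V_F$, then for $f\in V_F$,
\[
\Pn[\lambda(A-\mu_0-f)^2]-\Pn[\lambda(A-\mu_0)^2]=\Pn[\lambda f^2]-2\Pn[\zeta f]\ge-C\|P_F\zeta\|_n^2 .
\]
There are at most $(e/\eta)^{\eta n}$ possible sets $F$. The unit sphere of each $V_F$ has a $1/2$-net of at most $5^{p+\eta n}$ points, and $p=o(n)$. Hoeffding's inequality and a union bound give $\max_F\|P_F\zeta\|_n^2\le C\eta\log(e/\eta)$ with probability tending to one. Letting $\eta\to0$ proves $\hat I=I_n+o_p(1)$. The normal limit follows from Theorem~\ref{thm:valid} and Lyapunov's theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{proof}
Put $s_n=\kappa+n^{-1/4}$, so that $a=o(s_n)$. We keep $\tilde A$ and replace $w$ by $\tilde w=we^{\tilde u}$.

\step{1}
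Taylor expansion gives
\[
Y-\tilde w=(\varepsilon-\omega u)-(\tilde q+\omega\tilde u)-\delta\tilde u-\tfrac12\delta u^2
+O\bigl(a+|u|^3+|\tilde u|(|u|+|\tilde u|)\bigr).
\]
The first two terms are orthogonal to $V$. By Lemma~\ref{lem:size}, $Y-\tilde w\equiv\oo(s_n)$. Also $\tilde w\tilde A=w\tilde A+\OO(\kappa)\equiv\OO(s_n)$.

\step{2}
The new score is $\tilde S=S-\Pn[w\tilde A(e^{\tilde u}-1)]$. Both $\|w\tilde A-\zeta\|_\infty$ and $\|\tilde u\|_\infty$ are $o_p(1)$, so
\[
\tilde S=S-\Pn[w\tilde A\tilde u]-\tfrac12\Pn[\zeta\tilde u^2]+o_p(\kappa^2).
\]
Since $\tilde u\in V$, Lemma~\ref{lem:size}(c) gives $\Pn[\zeta\tilde u^2]=O_p(\kappa^{5/2})$. By~\eqref{eq:adj} and Lemma~\ref{lem:size}(b), $w\tilde A\equiv q+\oo(s_n)$. Using Lemma~\ref{lem:var}, we obtain
\begin{equation}\label{eq:Stilde}
\tilde S=S+n^{-1}\EE[q^\top H\tilde q]+o_p(s_n^2).
\end{equation}

\step{3}
Each of the six terms of
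\[
q_i\tilde q_j=(\zeta_iu_i-\delta_iv_i-\omega_iu_iv_i)(\delta_ju_j+\tfrac12\omega_ju_j^2)
\]
is a product of four centered linear statistics. Its mean is the sum of three products of covariances and one joint fourth cumulant. The entries of $u$ are uncorrelated with those of $\zeta,\delta,v$, and
\[
\EE[u_iu_j]=H_{ij},\qquad \EE[\zeta_i\delta_j]=\gamma_i\mathbf 1\{i=j\},\qquad \EE[v_i\delta_j]=H_{ij}\gamma_j .
\]
The products of covariances therefore add up to
\[
\gamma_ih_i\mathbf 1\{i=j\}-\tfrac12\gamma_ih_i\,\omega_jh_j-\omega_iH_{ij}^2\gamma_j .
\]
Multiplying by $H_{ij}/n$ and summing gives $\Pn[\gamma(h^2-\frac12h\,\Pi h-t)]$.

By independence of the observations, each cumulant contributes $n^{-1}\sum_lk_l(N_1^\top HN_2)_{ll}$. Here the $k_l$ are bounded, and each of $N_1,N_2$ is $\diag(h)$ or $\Omega(H\circ H)$. These matrices have operator norm $O(\kappa)$, so the contribution is at most
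\[
Cn^{-1}\|H^{1/2}N_1\|_F\|H^{1/2}N_2\|_F\le Cn^{-1}\kappa^2\operatorname{tr}H\le C\kappa^3 .
\]

\step{4}
Equations~\eqref{eq:approx}, \eqref{eq:S0} and~\eqref{eq:Stilde} now give
\[
\tilde S=\Pn\psi+\Pn\bigl[\gamma(h^2-\tfrac12h\,\Pi h-\tfrac12t)\bigr]+o_p(s_n^2)=\Pn\psi+B_n+o_p(s_n^2).
\]
As $B_n=O(\kappa^2)$, we have $\tilde S=O_p(s_n^2)$. By Step 1, Lemma~\ref{lem:det} applies to $\tilde w$ with $\sigma=o_p(s_n)$, $\|r'\|_n=O_p(s_n)$ and $J=I_n+o_p(1)$. Its error is $o_p(s_n^2)=o_p(\kappa^2+n^{-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:geom} and its corollaries}\label{app:geom}
Let $h_-=\min_ih_i$, $h_+=\max_ih_i$ and
\[
\Gamma=\sum_{i,j}\omega_i\omega_jH_{ij}^2\|b_i-b_j\|^2 .
\]
We use the identities $\sum_j\omega_jH_{ij}^2=h_i$ and $\sum_i\omega_ih_i=p$. The lower bound in the next lemma chooses centers by volume sampling \citep{deshpande}. Inequality~\eqref{eq:void} can also be read from the coupling of \citet{moller}. The upper bound uses the familiar expression of the $k$-means error as a distance between projections \citep{bach}.

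\begin{lemma}\label{lem:km}
If $h_->0$, then $h_-\,p\rho\le\Gamma\le24\,h_+\,p\rho$.
\end{lemma}

\begin{proof}
\step{1}
For a set $F$ of indices, let $G_F=\sum_{j\in F}\omega_jb_jb_j^\top$. Draw a set $U$ of $p$ indices with probability $\det G_U$. By the Cauchy--Binet formula these probabilities sum to one, and $\Pr(U\subseteq F)=\det G_F$. The eigenvalues of $G_F$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue. Thus, for every $i$,
\begin{equation}\label{eq:void}
\Pr(U\subseteq F)\le\frac{b_i^\top G_Fb_i}{h_i}=\frac1{h_i}\sum_{j\in F}\omega_jH_{ij}^2 .
\end{equation}
Take $F=\{j:\|b_i-b_j\|^2>s\}$ and integrate over $s>0$. This gives
\[
\EE\min_{j\in U}\|b_i-b_j\|^2\le\frac1{h_i}\sum_j\omega_jH_{ij}^2\|b_i-b_j\|^2 .
\]
Multiplying by $\omega_i$ and summing yields $p\rho\le\Gamma/h_-$.

\step{2}
Take an optimal clustering, with $k\le p$ nonempty cells centered at their weighted means. Let $N_{ij}$ be the reciprocal of the total weight of the cell if $i$ and $j$ share a cell, and zero otherwise. The analysis of variance identity gives
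\[
\sum\omega_i\omega_jN_{ij}\|b_i-b_j\|^2=2p\rho,\qquad
\sum\omega_i\omega_jN_{ij}H_{ij}=p-p\rho .
\]
Since $\sum\omega_i\omega_jN_{ij}^2=k$, we obtain $\sum\omega_i\omega_j(H_{ij}-N_{ij})^2=2p\rho+k-p\le2p\rho$. For every pair,
\[
H_{ij}^2\le2(H_{ij}-N_{ij})^2+4h_+N_{ij}.
\]
Indeed, if $N_{ij}\le2h_+$ then $2N_{ij}^2\le4h_+N_{ij}$, and otherwise $|H_{ij}|\le h_+\le|H_{ij}-N_{ij}|$. Using $\|b_i-b_j\|^2\le4h_+$ on the first term, we conclude that $\Gamma\le16h_+p\rho+8h_+p\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
We have $h_i^2-t_i=\sum_j\omega_jH_{ij}^2(h_i-H_{ij})$ and $2(h_i-H_{ij})=\|b_i-b_j\|^2+h_i-h_j$. Hence
\[
\sum_i\omega_i\beta_i(2h^2-h\,\Pi h-t)_i
=\sum_i\omega_i\beta_i(h-\Pi h)_i^2+\frac12\sum_{i,j}\omega_i\omega_j\beta_iH_{ij}^2\|b_i-b_j\|^2+R_1+R_2,
\]
where
\[
R_1=\sum_i\omega_i\beta_i(\Pi h)_i(h-\Pi h)_i,\qquad
R_2=\frac12\sum_{i,j}\omega_i\omega_j(\beta_i-\beta_j)H_{ij}^2h_i .
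\]
The entries of $\beta$ are bounded above and below, and $h_-p\le\|h\|_\omega^2\le h_+p$. By Lemma~\ref{lem:km}, the sum of the first two terms is comparable to $(\tau+\rho)p^2/n$.

Since $h-\Pi h$ is orthogonal to $V$ for $\|\cdot\|_\omega$, we have $|R_1|\le\chi\|h\|_\omega^2\le\chi h_+p$. If $f_1,\dots,f_p$ is an orthonormal basis of $V$ for this norm, expanding the squares shows that
\[
\sum_{i,j}\omega_i\omega_j(\beta_i-\beta_j)^2H_{ij}^2=2\sum_k\|\beta f_k-\Pi(\beta f_k)\|_\omega^2\le2p\chi^2 .
\]
The Cauchy--Schwarz inequality then gives $|R_2|\le\chi h_+p$. Substitution into~\eqref{eq:B} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
Here $\kappa\asymp p/n$. Theorems~\ref{thm:bias} and~\ref{thm:geom} and Corollary~\ref{cor:wald} give
\[
(n\hat I)^{1/2}(\hat\theta-\theta_0)=Z_n+\frac{e^{\theta_0}-1}{I_n^{1/2}}\,\frac{p^2}{n^{3/2}}\,\{G+o_p(1)\},
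\qquad Z_n\xrightarrow{d}N(0,1).
\]
Part (b) is immediate. For (a), pass to subsequences along which the nonrandom shift converges. The limiting coverage is $1-\alpha$ exactly when the limit of the shift is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The space $V$ has the basis of hat functions $\phi_k(x)=(1-|Mx-k|)_+$, $0\le k\le M$. Each knot interval contains about $n/M\to\infty$ equally spaced points. The matrix $W=\sum_i\omega_i\phi(X_i)\phi(X_i)^\top$ is therefore tridiagonal, with all eigenvalues of order $n/p$. Since $\frac12\le\|\phi(x)\|^2\le1$, we have $h_i\asymp p/n$.

Expand $\|W\|_\op W^{-1}$ as a Neumann series. Its $k$th term has bandwidth $k$ and entries at most $(1-c)^k$ in absolute value, for a constant $c>0$. So $W^{-1}$ has absolute row sums $O(p/n)$, $\Pi$ has bounded absolute row sums, and $\|\Pi h\|_\infty\to0$. Interpolation at the knots gives $a=O(1/p)=o(n^{-1/4})$. Approximating $\beta\sum_kc_k\phi_k$ by $\sum_kc_k\beta(k/M)\phi_k$ gives $\chi=O(1/p)$.

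It remains to bound $\rho$ below. We have $\|\phi(x)-\phi(x')\|\ge c\min(1,M|x-x'|)$. For $M|x-x'|\ge2$ this holds because the two vectors have disjoint supports. Otherwise it follows from
\[
M(x-x')=\sum_k(k-Mx)\{\phi_k(x)-\phi_k(x')\},
\]
where at most four terms are nonzero and their coefficients are bounded. Thus
\[
\|b_i-b_j\|^2\ge c\,(p/n)\min(1,M|X_i-X_j|)^2 .
\]
For a small constant $c'>0$, any ball of squared radius $c'p/n$ therefore contains at most $n/(2p)$ of the $b_i$. Any $p$ centers leave at least half of the $b_i$ outside such balls, so $\liminf\rho>0$. Theorem~\ref{thm:geom} gives the order of $B_n$. The coverage statement follows from Corollary~\ref{cor:wald} and from Corollary~\ref{cor:thr} applied along subsequences.
\end{proof}

\end{document}
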